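\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\Rep}{Rep}

\title{Approximate Retrieval Needs Multivectors:\\ An Exponential Separation That Tolerates Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Agrawal, Basu, Garg and Shiragur gave relevance matrices that multi-vector embeddings of size $O(m^6)$ rank perfectly, while single-vector embeddings need dimension $2^{\Omega(m)}$ to do so. They asked whether an exponential gap survives when a fraction of the documents may be misranked. We show that it does as soon as relevance has three levels. Our explicit instance has exact multi-vector embeddings of size $O(m^4)$. Single vectors need dimension $2^{\Omega(m)}$ even if each query may disregard any fixed fraction $\eps<1/8$ of the corpus, with no assumption on norms, margins or precision. With more levels, single vectors of dimension $2^{\sqrt m}$ order documents of adjacent levels correctly with probability at most $1/2+o(1)$. For two levels we obtain a chance-level bound under a precision assumption. The proofs build on the geometric method recently used for matrix rigidity. They rest on a nearly tight correlation bound between the Hadamard matrix and entrywise quotients of arbitrary low-rank real matrices.
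\end{abstract}

\section{Introduction}

Late-interaction retrievers such as ColBERT~\cite{kz20} store a set of vectors for each query and document, and compare two sets by their Chamfer score. Single-vector retrievers store one vector each and take an inner product. Since the second design is much cheaper to index, it is important to know which rankings it can express.

Agarwal et al.~\cite{aabgs26} proved that the two designs differ exponentially. Their relevance matrix has a multi-vector representation of size $O(m^6)$, but requires single vectors of dimension $2^{\Omega(m)}$. This lower bound concerns embeddings that never make a mistake. Their first open problem asks whether the gap persists when the ordering must hold on only a $1-\eps$ fraction of each row. Their second concerns rankings finer than relevant versus irrelevant.

Allowing errors changes the problem considerably. The matrix of~\cite{aabgs26} can be ranked with $99\%$ accuracy in dimension $2^{O(\log^3 m)}$ (Proposition~\ref{prop:mp}), so a different instance is needed. Sign-rank bounds also cease to apply. A low-rank matrix that equals the relevance matrix on most entries is already a good approximate retriever, so any lower bound must prove that the relevance matrix is rigid. It must further handle scores that are in the right order but have completely different values.

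\paragraph{Contributions:} We prove an exponential separation that tolerates a constant fraction of errors. Compared with the main theorem of~\cite{aabgs26}, the dimension bound $2^{\Omega(m)}$ now holds for approximate orderings, and the multi-vector size falls from $O(m^6)$ to $O(m^4)$. The result covers arbitrary real embeddings when there are at least three relevance levels, as in the graded labels of their ANDOR benchmark. As the number of levels grows, the accuracy of single vectors on adjacent levels tends to that of a coin toss. For Boolean relevance we obtain the separation for embeddings of bounded precision, or with a margin that may be exponentially small. The Boolean case with unrestricted real scores remains open.

\section{Related Work}

MUVERA~\cite{muvera} approximates Chamfer scores by inner products. Jayaram~\cite{j26} proved a dimension lower bound for this task, and Jayaram, Lin, Mirrokni and Woodruff~\cite{jlmw26} made it nearly tight. For exact orderings, \cite{aabgs26} use the sign-rank bound of Razborov and Sherstov~\cite{rs10}. Bun and Juvekar~\cite{bj26} have since shown that intersections of two halfspaces in dimension $m$ have sign-rank $2^{\Omega(m)}$. This gives an exact separation with two vectors per document, at an exponentially small margin. All of these lower bounds require a guarantee on every query--document pair. Once errors are allowed, even the approximate sign-rank bound of~\cite{bhkr26} for the $2^n\times2^n$ Hadamard matrix is only $\Omega(n)$.

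Our tools come from recent work on matrix rigidity. Using a geometric theorem of OpenAI about tensors placed in the plane, Cao, Qi and Wang, and Kominers and Thaler, proved strong rigidity bounds for the Hadamard matrix; see the account in~\cite[Section~1.1]{w26}. Rigidity concerns exact values and says nothing directly about orderings.

The closest work is Wunderlich's~\cite{w26}. He shows that if an \emph{integer} matrix without zero entries has rank $r$, has entries bounded by $U$, and agrees in sign with two thirds of the Hadamard matrix, then $\log(2+r)\log(2+U)=\Omega(\sqrt n)$. He raises the case of unbounded $U$ as an open question. Our Section~\ref{sec:quotient} follows the outline of his proof, including the tensor power, the inclusion--exclusion over repeated letters, the two tensor networks and the reduction to a swap. He credits several of these steps to the works above.

We add two ingredients. First, we replace his $2$-adic treatment of denominators by an exact identity (Lemma~\ref{lem:inverse}). This gives a correlation bound for quotients that does not depend on the size of the entries. Second, we show that rational functions of bounded degree control a ranking with three or more levels, however widely its scores are spread (Lemma~\ref{lem:telescope}).

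\section{Preliminaries}

Logarithms are in base two, and $\sgn(0)=0$. A \emph{relevance matrix} assigns to each query $q$ and document $p$ a level $R(q,p)\in\{0,\dots,k\}$. We assume that every level occurs in every row. Boolean relevance is the case $k=1$.

\paragraph{Single-vector representation} Each query and each document receives a vector in $\R^d$, and the score is their inner product. The vectors may depend on the whole matrix $R$.

\paragraph{Multi-vector representation} A query receives a set $Q$ of vectors and a document a set $P$. The score is the Chamfer score
\[
S(Q,P)=\frac1{|Q|}\sum_{u\in Q}\max_{v\in P}\langle u,v\rangle .
\]
The \emph{size} of a set is the number of its vectors times their dimension.

\paragraph{Exact and approximate orderings} A representation \emph{preserves the retrieval ordering} if, for every query, documents of higher level get higher scores. The smallest such score difference is its \emph{margin}. To measure approximate orderings, choose a uniform query $q$ and a uniform $j\in\{0,\dots,k-1\}$. Then choose independent uniform documents $p^-$ and $p^+$ of levels $j$ and $j+1$ for $q$. The \emph{accuracy} is
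\begin{equation}\label{eq:acc}
\frac12+\frac12\,\E\,\sgn\big(\score(q,p^+)-\score(q,p^-)\big).
\end{equation}
This is the probability of ordering the pair correctly when ties are broken at random. For $k=1$ it is the mean area under the ROC curve.

\paragraph{Parity clauses} The documents of the matrix $R_{n,k}$ are the strings $y\in\F_2^n$. Its queries are the linearly independent tuples $q=(x^1,\dots,x^k)$ in $\F_2^n$. We call each $x^i$ a \emph{clause}, and the level counts the satisfied clauses:
\[
R_{n,k}(q,y)=\big|\{i: x^i\cdot y=1 \text{ in }\F_2\}\big|.
\]
In every row, level $j$ contains a $\binom kj2^{-k}$ fraction of the documents. We write $H_n(x,y)=(-1)^{x\cdot y}$ for the Hadamard matrix. For a matrix $M$, the expressions $\E[H_nM]$ and $\E[M^2]$ are averages of entrywise products.

\paragraph{Tensors in the plane} A \emph{placed tensor} is a complex tensor whose legs are assigned to points of the Euclidean plane, called sites. Legs at a common site are grouped together. A \emph{wire} with $a$ labels is the tensor $\sum_{i=1}^a e_i\otimes e_i$, with one leg at each of two sites. An operator on $\R^{2^\ell}\otimes\R^{2^\ell}$ is placed on a rectangle by putting its two input legs at the upper corners and the corresponding output legs directly below them. The swap $Y_\ell:e_x\otimes e_y\mapsto e_y\otimes e_x$ then consists of two diagonal wires.

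The following is the one deep result that we use without proof. It comes from the work of OpenAI~\cite{openai26}, and we take it in the form given in~\cite[Section~3]{w26}. Parts (a)--(c) are rules 1--3 there. Part (d) is Lemma~3.1 there, with its integer error term set to zero.

\begin{lemma}[\cite{openai26,w26}]\label{lem:plane}
There is a function $\cP$ on placed tensors, equal to $-\infty$ on zero tensors, with these properties.
\begin{enumerate}
\item[(a)] A wire of length $\lambda$ with $a$ labels has value $\lambda\log a$. Also $\cP(T\otimes T')\le\cP(T)+\cP(T')$.
\item[(b)] Applying a linear map at each site does not increase $\cP$. This includes contracting legs at a common site. Adjoining one-dimensional legs or multiplying by a nonzero scalar does not change $\cP$.
\item[(c)] If $T_1,\dots,T_a$ have the same format, on sites whose convex hull has semiperimeter $\Delta>0$, then $\cP(\sum_iT_i)\le\max_i\cP(T_i)+\Delta\log a$.
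\item[(d)] Let $\ell\ge1$ and place $Y_\ell$ on a rectangle of height $3$ and width $0<w\le1$. If $X$ has the same format, has entries in $2^{-6\ell}\mathbb Z$, and satisfies $\|X-Y_\ell\|_F\le\|Y_\ell\|_F/64$, then
\[
\cP(X)\ge2\ell\sqrt{9+w^2}-32 .
\]
\end{enumerate}
\end{lemma}

\section{Overview of Results}

Throughout, $c>0$ denotes a sufficiently small absolute constant. Our main result is the following separation.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $n=m^2$ and $1\le k\le n/2$ be integers.
\begin{enumerate}
\item[(a)] $R_{n,k}$ has a unit-norm multi-vector representation that preserves the retrieval ordering with margin $1/(20km^4)$. Its size is $O(m^4)$ per document and $O(km^4)$ per query.
\item[(b)] For $0<\eta\le1/2$, every single-vector representation of $R_{n,k}$ in dimension $d$ with accuracy at least $\frac12+\frac1{2k}+\eta$ satisfies
\[
\log(2d)\ge\frac{c\,\eta^3}{k\log(2k/\eta)}\cdot m .
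\]
\end{enumerate}
\end{theorem}

Take $k=\lceil m^{1/10}\rceil$ and $\eta=1/k$. For large $m$, dimension $2^{\sqrt m}$ then gives accuracy at most $\frac12+\frac32m^{-1/10}$, whereas multi-vectors of polynomial size make no mistakes. At the other end, $k=2$ gives a separation in the error model proposed in~\cite{aabgs26}.

\begin{corollary}\label{cor:rows}
Fix $\eps<1/8$. Suppose that a single-vector representation preserves the retrieval ordering of $R_{m^2,2}$ after some entries are deleted from each row, on average at most an $\eps$ fraction. Then its dimension is $2^{\Omega(m)}$.
\end{corollary}

Theorem~\ref{thm:main}(b) is empty for $k=1$. In that case we prove a tradeoff between dimension and margin.

\begin{theorem}\label{thm:boolean}
Let $m\ge2$, $0<\gamma\le1$ and $0<\eta\le1/2$. Consider a single-vector representation of the Boolean matrix $R_{m^2,1}$ by vectors of norm at most $1$ in $\R^d$. If $\score(q,p^+)\ge\score(q,p^-)+\gamma$ with probability at least $\frac12+\eta$, then
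\[
\log(2d)\,\log(4/\gamma)\ge\frac{c\,\eta^2}{\log(2/\eta)}\cdot m .
\]
\end{theorem}

For integer coordinates of absolute value at most $2^b$, rescaling gives $\gamma=4^{-b}/d$ on every strictly ordered pair. Hence, if $b\le\sqrt m$, ordering $51\%$ of the pairs strictly and correctly needs $d=2^{\Omega(\sqrt m)}$. For success probability close to $1$, this tradeoff is essentially Wunderlich's theorem~\cite{w26}. Theorem~\ref{thm:boolean} extends it to an inverse-polynomial advantage over chance.

Both theorems follow from a correlation bound.

\begin{theorem}\label{thm:quotient}
There is an absolute constant $C$ such that the following holds for all $n,r\ge1$. Let $F,G$ be real $2^n\times2^n$ matrices of rank at most $r$, where $G$ has no zero entry. Their entrywise quotient $W=F/G$ satisfies
\[
\E[H_nW]^2\le C\,\frac{\log(2r)}{\sqrt n}\;\E[W^2].
\]
\end{theorem}

For $r$ polynomial in $n$ this is tight up to a factor $O(\log n)$. Indeed, take $F=1$ and $G=1+T(\sum_ix_iy_i-\lfloor n/4\rfloor)^2$ and let $T\to\infty$. Then $r=O(n^2)$, and $\E[H_nW]^2/\E[W^2]$ tends to $\Theta(n^{-1/2})$.

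Finally, a classical construction shows that the instance of~\cite{aabgs26} cannot give such results.

\begin{proposition}\label{prop:mp}
For $0<\eps\le1/2$, the Minsky--Papert pattern matrix of~\cite[Theorem~1]{aabgs26} has a single-vector representation of accuracy at least $1-\eps$ in dimension $2^{O(\log^2m\,\log(m/\eps))}$.
\end{proposition}

\section{Proofs}

We start with the multi-vector construction, and then prove Theorem~\ref{thm:quotient} and the lower bounds. The construction uses the standard fact that parity is a maximum of quadratics. Regard a clause $x$ and a document $y$ as real $0/1$ vectors, and put $s=\langle x,y\rangle$. Since $2js-j^2=s^2-(s-j)^2$,
\begin{equation}\label{eq:parabola}
\max_{j\in[n],\ j\text{ odd}}(2js-j^2)=s^2-\mathbf 1[s\text{ is even}].
\end{equation}
One group of query vectors will compute this maximum, and another will subtract $s^2$.

We work in $\R^n\oplus\R\oplus\R^{n+1}$, and write $f_0,\dots,f_n$ for the standard basis of the last summand. Document $y$ receives the vectors
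\[
v_i=\Big(-\frac{y_i\,y}{\sqrt n},\,0,\,4f_i\Big)\quad(i\in[n]),\qquad
v'_j=\Big(\frac{2j\,y}{n^{3/2}},\,-\frac{j^2}{n^2},\,4f_0\Big)\quad(j\in[n]\text{ odd}).
\]
For each of its clauses $x$, a query receives
\[
u_i=\Big(\frac{x_i\,x}{\sqrt n},\,0,\,f_i\Big)\quad(i\in[n]),\qquad
\text{and $n$ copies of }\ u_0=\Big(\frac{x}{\sqrt n},\,1,\,f_0\Big).
\]
Query vectors have norm at most $\sqrt3$ and document vectors at most $\sqrt{21}$. Divide the former by $2$ and the latter by $5$. Complete the document vectors to unit length in one new coordinate, and the query vectors in two other new coordinates. Using different directions in these two coordinates makes the $2kn$ vectors of a query distinct.

\begin{lemma}\label{lem:chamfer}
The Chamfer score of query $q$ and document $y$ is $\displaystyle\frac25-\frac{k-R_{n,k}(q,y)}{20kn^2}$.
\end{lemma}
\begin{proof}
Consider one clause, before rescaling. For $i\in[n]$ we have $\langle u_i,v_i\rangle=4-x_iy_is/n\ge3$. We also have $\langle u_0,v'_j\rangle=4+(2js-j^2)/n^2\ge3$. All other inner products between query and document vectors are at most $2$. By~\eqref{eq:parabola}, the $2n$ maxima for this clause add up to
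\[
\Big(4n-\frac{s^2}n\Big)+\Big(4n+\frac{s^2-\mathbf 1[s\text{ is even}]}n\Big)=8n-\frac{\mathbf 1[s\text{ is even}]}n .
\]
Sum over the clauses, divide by $2kn$, and divide by $10$ for the rescaling.
\end{proof}

\subsection{Quotients of Low-Rank Matrices}\label{sec:quotient}

In this subsection $n$ is any positive integer. Fix a rectangle of height $3$ and width $0<w\le1$, and cut it into three rectangles of height $1$. For a $2^\ell\times2^\ell$ matrix $M$, let $\mathsf D(M)$ be the diagonal operator $e_x\otimes e_y\mapsto M_{xy}\,e_x\otimes e_y$. Define
\[
\cost(M)=\max\ \cP(\mathsf D(M))-2\ell ,
\]
where the maximum is over placements on the three small rectangles. We show that correlation with the Hadamard matrix forces a high cost, while a suitable tensor power of a quotient has a low cost.

We use the signed translates of Alman and Williams~\cite{aw17}:
\[
(M^{a,b})_{xy}=(-1)^{a\cdot y+b\cdot x+a\cdot b}M_{x+a,\,y+b},\qquad a,b\in\F_2^\ell .
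\]
They satisfy $H_\ell(x,y)(M^{a,b})_{xy}=H_\ell(x+a,y+b)M_{x+a,y+b}$. Suppose $\E[H_\ell M]=1$, and let $\overline M$ be the average of $h$ independent uniform translates. Then $\E[H_\ell\overline M]=1$ for every outcome. For each fixed $(x,y)$, averaging over the translates gives
\begin{equation}\label{eq:moments}
\E\,\overline M_{xy}=H_\ell(x,y),\qquad \E\,\overline M_{xy}^{\,2}=1+\frac{\E[M^2]-1}{h}.
\end{equation}

\begin{lemma}\label{lem:lowercost}
Let $t$ be a positive integer. If a rational $2^\ell\times2^\ell$ matrix $M$ has $\E[H_\ell M]=1$ and $\E[M^2]\le2^t$, then $\cost(M)\ge\ell w^2/10-2t-43$.
\end{lemma}
\begin{proof}
Let $M_1,M_2,M_3$ be independent averages of $2^{t+16}$ translates of $M$. A translate acts on $\mathsf D(M)$ by linear maps at the four corners, and a small rectangle has semiperimeter at most $2$. Lemma~\ref{lem:plane}(b,c) therefore gives $\cost(M_i)\le\cost(M)+2(t+16)$.

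Let $O=2^{-\ell/2}H_\ell$, a symmetric orthogonal matrix. Put
\[
X_i=(I\otimes O)\mathsf D(M_i)(I\otimes O)\quad(i=1,3),\qquad X_2=(O\otimes I)\mathsf D(M_2)(O\otimes I),
\]
and $X=X_3X_2X_1$. The operator $X$ has rational entries. Stacking the three operators and contracting at their shared corners gives
\begin{equation}\label{eq:stack}
\cP(X)\le6\ell+3\cost(M)+6(t+16).
\end{equation}

By~\eqref{eq:moments} and orthogonality of characters, $\E X_1$ and $\E X_3$ permute the basis by $(x,y)\mapsto(x,x+y)$, and $\E X_2$ permutes it by $(x,y)\mapsto(x+y,y)$. Thus $\E X=Y_\ell$. Equation~\eqref{eq:moments} also gives $\E X_i^\top X_i=(1+\delta)I$ with $0\le\delta\le2^{-16}$. By independence,
\[
\E\|X-Y_\ell\|_F^2=\big((1+\delta)^3-1\big)\|Y_\ell\|_F^2\le2^{-14}\|Y_\ell\|_F^2 .
\]
Fix an outcome with $\|X-Y_\ell\|_F\le\|Y_\ell\|_F/128$.

It remains to meet the condition on the entries in Lemma~\ref{lem:plane}(d). Choose a positive integer $a$ such that $aX$ is integral. Choose a dyadic rational $\alpha$ so close to $1/a$ that $X'=\alpha aX$ satisfies $\|X'-Y_\ell\|_F\le\|Y_\ell\|_F/64$. The entries of $X'$ lie in $2^{-b}\mathbb Z$ for some $b\ge1$. Since $Y_\ell\otimes Y_b=Y_{\ell+b}$, part (d) applies to $X'\otimes Y_b$ with $\ell+b$ in place of $\ell$. Together with parts (a) and (b), it gives
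\[
\cP(X)+2b\sqrt{9+w^2}\ \ge\ \cP(X'\otimes Y_b)\ \ge\ 2(\ell+b)\sqrt{9+w^2}-32 .
\]
Hence $\cP(X)\ge2\ell\sqrt{9+w^2}-32\ge6\ell+0.3\,\ell w^2-32$. Comparing with~\eqref{eq:stack} proves the lemma.
\end{proof}

Now let $\ell=nt$. Split a row index $x$ and a column index $y$ into $t$ blocks of $n$ bits each. An entry is then indexed by a word $z=(z_1,\dots,z_t)$, whose letters $z_i=(x_i,y_i)$ belong to the alphabet $\Sigma=\F_2^n\times\F_2^n$. The next lemma records the two networks from~\cite[Section~5.2]{w26}.

\begin{lemma}\label{lem:networks}
\begin{enumerate}
\item[(i)] Suppose $M(z)=g(z)V(z)$, where $g$ depends only on the letters in positions $J\subseteq[t]$ and $V$ has rank at most $\rho$. Then $\cost(M)\le n|J|w^2+w\log\rho$.
\item[(ii)] If at most a $2^{-\sigma}$ fraction of the entries of $M$ are nonzero, then $\cost(M)\le2\ell w^2-\sigma/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
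(i) Carry the blocks outside $J$ by wires along the two vertical sides. Join each corner to the center by a wire with $2^{n|J|}$ labels. At the center apply the linear functional that equals $g(x_J,y_J)$ when both left labels are $x_J$ and both right labels are $y_J$, and equals zero otherwise. Write $V_{xy}=\sum_{i\le\rho}\alpha_i(x)\beta_i(y)$, and join the upper corners by a wire carrying $i$. These corners map their labels $(x,i)$ and $(y,i)$ to $\alpha_i(x)e_x$ and $\beta_i(y)e_y$. The result is $\mathsf D(M)$, so its value is at most
\[
2n(t-|J|)+2n|J|\sqrt{1+w^2}+w\log\rho\le2\ell+n|J|w^2+w\log\rho .
\]

(ii) Assume $M\ne0$. On the vertical midline of the rectangle, join the points at heights $1/4$ and $3/4$ by a wire with one label for each nonzero entry $(x,y)$. Each endpoint passes $x$ and $y$ by wires to its two nearest corners, and one endpoint multiplies by $M_{xy}$. The value is at most
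\[
\tfrac12(2\ell-\sigma)+4\ell\sqrt{\tfrac1{16}+\tfrac{w^2}4}\le2\ell+2\ell w^2-\sigma/2 .\qedhere
\]
\end{proof}

The next lemma removes the denominators. If the letters of a word are distinct, then dividing by their $G$-values is the same, up to a constant, as multiplying by the $G$-values of the missing letters. The latter product is a polynomial in the values that are present.

\begin{lemma}\label{lem:inverse}
Let $W=F/G$ be as in Theorem~\ref{thm:quotient}, and let $t\le A:=|\Sigma|$. For every $S\subseteq[t]$ there is a matrix $V_S$ of rank at most $(2r)^A$ such that $V_S(z)=\prod_{i\in S}W(z_i)$ whenever the letters $z_i$, $i\in S$, are distinct.
\end{lemma}
\begin{proof}
Let $[\zeta^j]$ extract a coefficient of a formal power series in $\zeta$, and define
\[
V_S(z)=\frac{\prod_{i\in S}F(z_i)}{\prod_{a\in\Sigma}G(a)}\cdot[\zeta^{A-|S|}]\ \frac{\prod_{a\in\Sigma}(1+\zeta G(a))}{\prod_{i\in S}(1+\zeta G(z_i))}.
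\]
For distinct letters, the series is the product of $1+\zeta G(a)$ over the $A-|S|$ missing letters. The extracted coefficient is the product of their values $G(a)$, which proves the identity.

For an arbitrary word, expand each $(1+\zeta G(z_i))^{-1}$ as a geometric series. The coefficient is a fixed polynomial of total degree at most $A-|S|$ in the $|S|$ quantities $G(z_i)$. It has at most $\binom A{|S|}\le2^A$ monomials. Thus $V_S$ is a linear combination of at most $2^A$ entrywise products, each with at most $A$ factors $F(z_i)$ or $G(z_i)$. Each factor has rank at most $r$, and rank is submultiplicative under entrywise products.
\end{proof}

We now fix the parameters. For $n\ge40103$ put
\[
K=2^{80200},\qquad t=4^n/K,\qquad w=10/\sqrt n .
\]
Then $t$ is an integer, $t\ge64$, $w\le1$, $A=Kt$ and $\ell w^2=100t$.

\begin{lemma}\label{lem:uppercost}
If $W$ is as in Theorem~\ref{thm:quotient}, then $\cost(W^{\otimes t})\le5t+wKt\log(2r)$.
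\end{lemma}
\begin{proof}
For a word $z$ and $J\subseteq[t]$, let $\Rep(J)$ be the set of positions in $J$ whose letter occurs at least twice within $J$. Define
\[
g_{I,J}(z)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbf 1[\Rep(J')=I].
\]
This function depends only on the letters in $J$, and it vanishes unless $I\subseteq J$. M\"obius inversion gives $\sum_Jg_{I,J}=\mathbf 1[\Rep([t])=I]$. Moreover, $g_{I,J}(z)=0$ if $J$ contains a position outside $\Rep([t])$. Indeed, adding or removing that position does not change $\Rep(J')$, so the terms cancel in pairs.

The letters outside $\Rep([t])$ are distinct. By Lemma~\ref{lem:inverse}, every word with $|\Rep([t])|\le t/100$ therefore satisfies
\begin{equation}\label{eq:decomp}
W^{\otimes t}(z)=\sum_{\substack{I\subseteq J\subseteq[t]\\|J|\le t/100}}\Big(g_{I,J}(z)\prod_{i\in I}W(z_i)\Big)\,V_{[t]\setminus I}(z).
\end{equation}
There are at most $3^t$ summands. By Lemma~\ref{lem:networks}(i), each has cost at most $t+wKt\log(2r)$.

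If $|\Rep([t])|>t/100$, then more than $t/200$ positions repeat an earlier letter. In a uniform word, each position does so with probability at most $t/A=1/K$, conditionally on the earlier letters. A union bound over the set of such positions shows that these words form a fraction at most $2^tK^{-t/200}=2^{-400t}$. By Lemma~\ref{lem:networks}(ii), the difference between the two sides of~\eqref{eq:decomp} has cost at most $200t-200t=0$.

We have written $W^{\otimes t}$ as a sum of at most $3^t+1\le4^t$ matrices. By Lemma~\ref{lem:plane}(c), summing them adds at most $4t$ to the largest cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quotient}]
Take $C=10K$. For $n<40103$ the claim follows from Cauchy--Schwarz, so let $n\ge40103$. By perturbing rank factorizations of $F$ and $G$ and using continuity, we may assume that both matrices are rational. We may also assume $\E[H_nW]\ne0$, and scale so that it equals $1$.

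Put $v=\E[W^2]\ge1$ and $h=\lceil v\rceil\le2v$. By~\eqref{eq:moments}, some average $\overline W$ of $h$ translates has $\E[H_n\overline W]=1$ and $\E[\overline W^{\,2}]\le2$. Each translate is again a quotient of matrices of rank at most $r$. Over a common denominator, $\overline W$ is a quotient of matrices of rank at most $hr^h$, and $\log(2hr^h)\le h\log(2r)$.

Since $H_\ell=H_n^{\otimes t}$, Lemmas~\ref{lem:lowercost} and~\ref{lem:uppercost} both apply to $\overline W^{\otimes t}$. They give
\[
8t-43\le\cost(\overline W^{\otimes t})\le5t+wKt\,h\log(2r).
\]
As $t\ge43$, we get $2\le wKh\log(2r)\le20Kv\log(2r)/\sqrt n$, which is the claim.
\end{proof}

\subsection{A Lower Bound for Single Vectors}

A \emph{test of degree $D$} is a function $\phi:\R\to[-1,1]$ of the form $f/g$, where $f,g$ are real polynomials of degree at most $D$ and $g$ has no real zero. For probability distributions $\nu,\nu'$ on $\R$, put
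\[
\|\nu-\nu'\|_D=\sup_\phi\big|\E_\nu\phi-\E_{\nu'}\phi\big|,
\]
with the supremum over tests of degree $D$. Given a single-vector representation of $R_{n,k}$, let $\nu_{q,j}$ be the distribution of the score of a uniform document of level $j$ for query $q$. We first show that tests cannot tell adjacent levels apart.

\begin{lemma}\label{lem:tests}
Let $n=m^2$ and $k\le n/2$. For every representation in dimension $d$, every $D\ge1$ and every $0\le j<k$,
\[
\E_q\|\nu_{q,j}-\nu_{q,j+1}\|_D\le7\sqrt{CD\log(2d)/m}.
\]
\end{lemma}
\begin{proof}
For $b\in\{0,1\}^k$, let $\mu_{q,b}$ be the score distribution of the documents with $x^l\cdot y=b_l$ for all $l$. These $2^k$ sets of documents have equal sizes, so $\nu_{q,j}$ is the average of $\mu_{q,b}$ over the strings $b$ of weight $j$. Changing a uniformly chosen zero of a uniform such string to one gives a uniform string of weight $j+1$. By the triangle inequality, it suffices to bound $\E_q\|\mu_{q,b}-\mu_{q,b'}\|_D$ for fixed $b,b'$ that differ in one position $i$.

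Condition on the clauses other than $x^i$, and put $n'=n-k+1\ge n/2$. The solutions of $x^l\cdot y=b_l$ for $l\ne i$ can be written as $y_0+\Lambda y'$, where $y'\in\F_2^{n'}$ and $\Lambda$ is injective and linear. Let $v_{y'}\in\R^d$ be the corresponding document vectors. For $x'\in\F_2^{n'}$ define
\[
\beta(x')=\sup_{u,\phi}\ \E_{y'}\big[H_{n'}(x',y')\,\phi(\langle u,v_{y'}\rangle)\big]\ge0,
\]
where $u\in\R^d$ and $\phi$ is a test of degree $D$.

Make any choice of $u$ and $\phi=f/g$ for each $x'$. Consider the two matrices with entries $f(\langle u,v_{y'}\rangle)$ and $g(\langle u,v_{y'}\rangle)$. Their rows are linear combinations of the monomials of degree at most $D$ in the coordinates of $v_{y'}$, so their ranks are at most $(d+1)^D$. Their quotient is bounded by $1$. Applying Theorem~\ref{thm:quotient} and taking the supremum over the choices, we get
\[
\E_{x'}\beta(x')\le\sqrt{2CD\log(2d)/\sqrt{n'}} .
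\]

We have $x^i\cdot(y_0+\Lambda y')=x^i\cdot y_0+(\Lambda^\top x^i)\cdot y'$. The map $\Lambda^\top$ is onto, and its kernel is the span of the other clauses. Hence $\Lambda^\top x^i$ is a uniform nonzero vector. Since tests are closed under negation, $\|\mu_{q,b}-\mu_{q,b'}\|_D\le2\beta(\Lambda^\top x^i)$. Nonzero vectors make up at least half of $\F_2^{n'}$, so the expectation of this bound is at most $4\,\E_{x'}\beta(x')\le7\sqrt{CD\log(2d)/m}$.
\end{proof}

To pass from tests to orderings we use a rational approximation of the sign function, in the style of Newman~\cite{newman} and Beigel, Reingold and Spielman~\cite{brs95}. For a nonempty finite multiset $B$ of positive numbers and an integer $p\ge1$, let
\[
\Phi(\xi)=\prod_{b\in B}(b+\xi)^{2p},\qquad\psi_B(\xi)=\frac{\Phi(\xi)-\Phi(-\xi)}{\Phi(\xi)+\Phi(-\xi)} .
\]
This is an odd test of degree $2p|B|$. For $\xi>0$, each ratio $|b-\xi|/(b+\xi)$ is at most $1$, and it is at most $3/5$ if $b\in[\xi/4,4\xi]$. Therefore, for $\xi>0$,
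\begin{equation}\label{eq:newman}
0\le\psi_B(\xi)\le1,\qquad\text{and}\qquad\psi_B(\xi)\ge1-2^{1-p}\quad\text{if $B$ meets }[\xi/4,4\xi].
\end{equation}

Such a function approximates the sign on only $O(|B|)$ dyadic scales, whereas score differences may occupy arbitrarily many. We get around this by letting $B$ depend on one of the two scores. For most pairs, at least one of the two choices sees the correct scale. The resulting terms telescope across the levels.

\begin{lemma}\label{lem:telescope}
For $k\ge1$ and $0<\eta\le1$ there is $D=O\big((k/\eta)\log(2k/\eta)\big)$ with the following property. If $Z_0,\dots,Z_k$ are independent real random variables with finitely supported distributions $\nu_0,\dots,\nu_k$, then
\[
\sum_{j=0}^{k-1}\E\,\sgn(Z_{j+1}-Z_j)\le1+k\eta+2\sum_{j=0}^{k-1}\|\nu_j-\nu_{j+1}\|_D .
\]
\end{lemma}
\begin{proof}
\emph{Separators.} Let $\Omega$ be the union of the supports, and put $T=\lceil2/\eta\rceil$. For $j<k$, let $S_j\subseteq\Omega$ consist of the quantiles $\min\{v:\Pr[Z_j\le v]\ge i/T\}$, $i\in[T]$. Every interval disjoint from $S_j$ has $\nu_j$-mass at most $\eta/2$. Choose $\tau>0$ smaller than half of every distance between distinct points of $\Omega$, and put
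\[
U=\{v\pm\tau:v\in S_0\cup\dots\cup S_{k-1}\}.
\]
Then $U\cap\Omega=\emptyset$ and $|U|\le6k/\eta$.

Call a pair $z,z'\in\Omega$ \emph{good} if $z=z'$ or a point of $U$ lies strictly between them. A pair is good whenever the closed interval between its points meets $S_j$. Conditioning on $Z_{j+1}$ shows that $(Z_j,Z_{j+1})$ is good with probability at least $1-\eta/2$.

\emph{A kernel.} Put $p=\lceil\log(48k/\eta^2)\rceil$ and $D=4p\lceil6k/\eta\rceil$. For $z,z'\notin U$ define
\[
\omega(z)=\sum_{u\in U}(z-u)^{-2p},\qquad a(z,z')=\frac{\omega(z')}{\omega(z)+\omega(z')},\qquad\kappa(z,z')=a(z,z')\,\psi_{B(z)}(z'-z),
\]
where $B(z)$ is the multiset $\{|u-z|:u\in U\}$. Note that $a(z,z')+a(z',z)=1$.

Fix $z\in\Omega$, and multiply the numerator and denominator of $a(z,z')$ by $\prod_u(z'-u)^{2p}$. Both become polynomials in $z'$ of degree at most $2p|U|$, and the denominator is positive on all of $\R$. Hence $\kappa(z,\cdot)$ extends to a test of degree $D$.

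We claim that every good pair satisfies
\begin{equation}\label{eq:onesided}
\big|\kappa(z,z')-a(z,z')\sgn(z'-z)\big|\le2|U|\,2^{-p}\le\eta/4 .
\end{equation}
This is clear if $z=z'$, so let $\xi=|z'-z|>0$. If $B(z)$ meets $[\xi/4,4\xi]$, the claim follows from~\eqref{eq:newman}. Otherwise every $u\in U$ has $|u-z|<\xi/4$ or $|u-z|>4\xi$, and in both cases $|u-z'|>3\xi/4$. A point of $U$ between $z$ and $z'$ must be of the first kind. Therefore
\[
a(z,z')\le\frac{\omega(z')}{\omega(z)}\le\frac{|U|(3\xi/4)^{-2p}}{(\xi/4)^{-2p}}=|U|\,9^{-p}.
\]
By~\eqref{eq:newman}, the left side of~\eqref{eq:onesided} is at most $a(z,z')$ for every pair. This proves the claim.

\emph{Telescoping.} Apply these bounds to both $(z,z')$ and $(z',z)$. The difference $\kappa(z,z')-\kappa(z',z)$ is within $\eta/2$ of $\sgn(z'-z)$ for good pairs, and within $1$ of it for all pairs. Thus
\[
\E\,\sgn(Z_{j+1}-Z_j)\le\eta+\E\,\kappa(Z_j,Z_{j+1})-\E\,\kappa(Z_{j+1},Z_j).
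\]
Let $Z'_j$ be an independent copy of $Z_j$, and put $\theta_j=\E\,\kappa(Z_j,Z'_j)$. By symmetry, $|\theta_j|\le\E\,a(Z_j,Z'_j)=1/2$. Since $\kappa$ is a test in its second argument, changing the distribution of that argument between $\nu_j$ and $\nu_{j+1}$ changes an expectation by at most $\|\nu_j-\nu_{j+1}\|_D$. Hence
\[
\E\,\sgn(Z_{j+1}-Z_j)\le\eta+\theta_j-\theta_{j+1}+2\|\nu_j-\nu_{j+1}\|_D .
\]
Sum over $j$ and use $\theta_0-\theta_k\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Space and margin.} The multi-vector construction has dimension $2n+5$. It uses at most $2n$ vectors per document and $2kn$ per query, which gives the stated sizes. By Lemma~\ref{lem:chamfer}, each additional level raises the score by exactly $1/(20km^4)$.

\textbf{Dimension.}\ Apply Lemma~\ref{lem:telescope} to $\nu_{q,0},\dots,\nu_{q,k}$ for each query $q$. The degree $D$ depends only on $k$ and $\eta$. Averaging over $q$ and using Lemma~\ref{lem:tests}, we find that the accuracy~\eqref{eq:acc} is at most
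\[
\frac12+\frac1{2k}+\frac\eta2+7\sqrt{CD\log(2d)/m}.
\]
If it is at least $\frac12+\frac1{2k}+\eta$, then $\log(2d)\ge\eta^2m/(196\,CD)$. Substituting the bound on $D$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rows}]
Let $\eps_j$ be the average fraction of the documents of level $j$ that are deleted, so that $(\eps_0+2\eps_1+\eps_2)/4\le\eps$. The pair $(p^-,p^+)$ contains a deleted document with probability at most $(\eps_0+2\eps_1+\eps_2)/2\le2\eps$. The accuracy is therefore at least $1-2\eps$. Apply Theorem~\ref{thm:main} with $k=2$ and $\eta=1/4-2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boolean}}

\begin{proof}
Take $B=\{\gamma2^i:0\le i\le\log(2/\gamma)\}$ and $p=\lceil\log(2/\eta)\rceil$. Then $\psi_B$ is a test of degree $D\le2p\log(4/\gamma)$, and $\psi_B\ge1-\eta$ on $[\gamma,2]$ by~\eqref{eq:newman}. Let $Z_0$ and $Z_1$ be the scores of $p^-$ and $p^+$. Their difference is at most $2$, so the hypothesis gives
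\[
\E\,\psi_B(Z_1-Z_0)\ge(\tfrac12+\eta)(1-\eta)-(\tfrac12-\eta)\ge\eta .
\]
For a fixed query, replacing $Z_1$ by an independent copy of $Z_0$ makes this expectation zero, because $\psi_B$ is odd. Every shift of $\psi_B$ is a test of degree $D$. By Lemma~\ref{lem:tests},
\[
\eta\le\E_q\|\nu_{q,0}-\nu_{q,1}\|_D\le7\sqrt{CD\log(2d)/m},
\]
and the theorem follows.
\end{proof}

\subsection{The Minsky--Papert Matrix Admits a Small Approximate Representation}

We use the probabilistic polynomial for OR; see Aspnes, Beigel, Furst and Rudich~\cite{abfr94}.

\begin{proof}[Proof of Proposition~\ref{prop:mp}]
In this matrix a document is a string of $O(m^3)$ bits, and a query is an AND of $m$ clauses, each an OR of $L=4m^2$ literals. For a clause, choose $i$ uniformly from $\{1,\dots,\lceil\log L\rceil+1\}$, and sample each literal independently with probability $2^{-i}$. Suppose that $s\ge1$ literals are true and $i=\lceil\log s\rceil+1$. Then exactly one true literal is sampled with probability $s2^{-i}(1-2^{-i})^{s-1}\ge1/8$.

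Multiply $D=O(\log m\,\log(m/\eps))$ independent factors of the form $1-(\text{sum of the sampled literals})$. The product equals $1$ if the clause is violated. If the clause is satisfied, the product vanishes with probability at least $1-\eps/m$.

Let the score be minus the sum of the squares of these $m$ products. Every irrelevant document scores at most $-1$. For each query, some fixed choice of the samples gives score $0$ to at least a $1-\eps$ fraction of the relevant documents. The score is a polynomial of degree at most $2D$ in the document's bits. It is therefore an inner product with the vector of all $m^{O(D)}$ monomials of degree at most $2D$.
\end{proof}

\section{Discussion and Limitations}

The exponential advantage of multi-vectors does not depend on asking for a perfect ranking. On our instance, single vectors of subexponential dimension misorder a constant fraction of the pairs.

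For fixed $k\ge2$ and fixed accuracy in $(\frac12+\frac1{2k},1)$, the exponent in Theorem~\ref{thm:main} is optimal for $R_{m^2,k}$ up to a factor $O(\log m)$. This follows from the interpolation argument of~\cite{aw17}. By Hoeffding's inequality, for all but a small constant fraction of the documents, each overlap $\langle x^i,y\rangle$ lies in a window of $O(m)$ integers. Interpolating parity on these windows gives dimension $2^{O(m\log m)}$.

Our result has three costs. The margin is $\Theta(m^{-4})$ for fixed $k$, compared with $\Theta(m^{-2})$ in~\cite{aabgs26}. The constant $C$ is enormous, so the bounds say nothing about embeddings of practical size. Finally, all our lower bounds depend on the recent geometric results quoted in Lemma~\ref{lem:plane}.

Two questions remain.
\begin{itemize}
\item Can the term $1/(2k)$ be removed from Theorem~\ref{thm:main}? This would settle the Boolean case for arbitrary real scores, which is the question raised in~\cite{w26}. Tests of bounded degree cannot do it alone, since they fail to distinguish $Z$ from $-Z$ when $\log|Z|$ is spread over very many scales.
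\item We obtain dimension $2^{\Omega(s^{1/4})}$ from multi-vectors of size $s$. Can a separation with a constant fraction of errors reach $2^{\Omega(s)}$, as the exact separation from~\cite{bj26} does?
\end{itemize}

\end{document}
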